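\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ys}{\widetilde{Y}}

\title{A Short Proof of Identifiability for Stochastic Block Models\\ from Sampled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This paper gives a short proof of the theorem of Tabouy, Barbillon
  and Chiquet that a Stochastic Block Model (SBM) with $Q$ blocks and
  $n\geq 2Q$ nodes is identifiable under class sampling, together with
  its sampling rates. The proof applies one conditional expectation to
  two explicit products of observed variables, and uses no linear
  algebra. It needs only one of the two separation assumptions of the
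  original theorem. Identifiability under random-dyad and star
  sampling follows at once, and an example shows that $2Q$ nodes are
  necessary in general.
  \\

  \noindent Stochastic Block Model $\cdot$ Identifiability $\cdot$
  Missing data $\cdot$ Class sampling
\end{abstract}

\section{Introduction}

A network is often known only through a survey, in which some nodes
are interviewed and report their neighbors. The status of a pair of
nodes (a dyad) is then missing when neither of them was interviewed.

A standard model for the underlying network is the Stochastic Block
Model \citep[SBM,][]{holland1983}, where edge probabilities are
governed by hidden blocks of nodes. If the chance of being interviewed
also depends on the block, the data are Not Missing At Random (NMAR).
It is then unclear whether a small block can be told apart from a
rarely interviewed one. \citet{tabouy2020} call this design class
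sampling, and their Theorem~2 states that all its parameters are
identifiable. Their Theorem~1 is the counterpart for two Missing At
Random (MAR) designs.

This paper proves both theorems from the definition of the model,
without calling on any earlier result.

\paragraph*{Our contributions.} The theorems are stated in
Section~\ref{sec:designs} with their original numbers. The whole proof
of the main one, Theorem~\ref{thm:class}, is in
Section~\ref{sec:nmar}. It is short for three reasons.
\begin{enumerate}[i)]
\item We count an edge from $i$ to $j$ only when $j$ was interviewed.
  A single vector of expected degrees then describes interviewed and
  non-interviewed nodes alike. The original theorem has an assumption
  on a second vector, which we remove.
\item We do not compute these degrees from the distribution of the
  data. We compare two parameter values directly, by a product whose
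  expectation is zero under one and a single term under the other.
\item A second product acts as the indicator that two given nodes lie
  in two given blocks. It yields block proportions, sampling rates and
  connection probabilities together, with the same labels.
\end{enumerate}
Section~\ref{sec:scope} contains two complements, which the proof does
not use: the list of interviewed nodes need not be recorded, and the
bound $n\geq 2Q$ is sharp.

\paragraph*{Related works.} For fully observed networks,
identifiability was first obtained by \citet{allman2009,allman2011};
see \citet{bickel2011} for an approach by subgraph counts. The bound
$n\geq 2Q$ is due to \citet[Theorem~2.1]{celisse2012}. They arrange the
probabilities of stars in a Hankel matrix, factor it through a
Vandermonde matrix, and show that a polynomial built from its minors
has the expected degrees as roots. They then invert two matrix
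identities, the second involving two stars with adjacent centers. We
use the same two kinds of subgraphs, but none of these matrices.

With missing data, \citet{tabouy2020} indicate that their MAR proofs
follow \citet{celisse2012}, and \citet{mariadassou2020} carry that
argument over to weighted networks. The original proof for class
sampling is in supplementary materials that we have not consulted, so
our comparison is with the published statement and with the proof of
\citet{celisse2012}.

The closest technique is that of \citet[Theorem~11]{grzesik2023}. They
show that a step kernel with $Q$ parts of distinct degrees is
determined, among all kernels, by the densities of graphs on at most
$2Q+1$ vertices. They isolate a part, or a pair of parts, by
polynomials in the degree, and our second product adapts this device
to sampled data. Their theorem covers neither sampling nor $n=2Q$. Our
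first product is a form of the classical argument that a distribution
with $Q$ atoms is determined, among such distributions, by $2Q-1$
moments; the same fact underlies the identifiability of binomial
mixtures \citep{teicher1963}.

\section{Statistical framework}

\subsection{Stochastic Block Model}

The nodes $1,\dots,n$ carry independent hidden labels
$Z_1,\dots,Z_n$ in $\{1,\dots,Q\}$, with $\Pbb(Z_i=q)=\alpha_q$. Given
the labels, the edge indicators $Y_{ij}=Y_{ji}$, $i<j$, are
independent Bernoulli variables with means $\pi_{Z_iZ_j}$, where $\pi$
is a symmetric $Q\times Q$ matrix with entries in $[0,1]$.

\subsection{Sampled data and identifiability}

For $i\neq j$, let $R_{ij}=R_{ji}$ be the indicator that the dyad
$\{i,j\}$ is observed. The sampled network $\Ys$ has entries
$\Ys_{ij}=Y_{ij}$ if $R_{ij}=1$, and $\Ys_{ij}=\texttt{NA}$ otherwise.
The sampling design has a parameter $\rho$, and we write
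$\phi=(\alpha,\pi,\rho)$.

We call $\phi$ \emph{identifiable up to label switching} if every
$\phi'=(\alpha',\pi',\rho')$ with $Q$ blocks that gives the data the
same distribution is obtained from $\phi$ by permuting the blocks. The
assumptions of the theorems bear on $\phi$ only, and $\phi'$ is
arbitrary.

\subsection{Sampling designs and results}
\label{sec:designs}

\subsubsection{MAR designs}

\begin{definition}[Random-dyad and star sampling]
  In random-dyad sampling, each dyad is observed with probability
  $\rho$. In star sampling, each node is selected with probability
  $\rho$, and a dyad is observed when it contains a selected node. In
  both designs the draws are independent of one another and of
  $(Z,Y)$.
\end{definition}

\begin{thm}\label{thm:mar}
  Consider random-dyad or star sampling with $\rho>0$ and $n\geq 2Q$.
  If all the $\alpha_q$ are positive and $\pi\alpha$ has $Q$ distinct
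  coordinates, then $\phi$ is identifiable from $\Ys$ up to label
  switching.
\end{thm}

\subsubsection{NMAR design}

\begin{definition}[Class sampling]
  Let $V_i$ be the indicator that node $i$ is selected. Given $(Z,Y)$,
  the $V_i$ are independent Bernoulli variables with means
  $\rho_{Z_i}$, where $\rho=(\rho_1,\dots,\rho_Q)$. The observed dyads
  are given by $R_{ij}=\max(V_i,V_j)$.
\end{definition}

As in the likelihood of \citet[Equation~(5)]{tabouy2020}, the set of
selected nodes is part of the data. Define
\[
  t_q=\sum_{k=1}^Q \pi_{qk}\,\rho_k\,\alpha_k, \qquad 1\leq q\leq Q.
\]

\begin{thm}\label{thm:class}
  Consider class sampling with $n\geq 2Q$. If all the $\alpha_q$ and
  $\rho_q$ are positive and $t_1,\dots,t_Q$ are distinct, then $\phi$
  is identifiable from $(V,\Ys)$ up to label switching.
\end{thm}

Since $(V,\Ys)$ is a function of $(V,Y)$, identifiability from the
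joint distribution of the network and the sampling follows. The
original statement also requires $o=\pi\alpha$ to have distinct
coordinates. This excludes, for instance, the balanced affiliation
model with $Q\geq 2$, where $\alpha_q=1/Q$, $\pi_{qq}=a$ and
$\pi_{q\ell}=b\neq a$ for $q\neq\ell$. There $o$ is constant, whereas
$Qt_q=b\sum_k\rho_k+(a-b)\rho_q$, so Theorem~\ref{thm:class} applies
whenever the sampling rates are positive and distinct.

\section{Proofs of identifiability}

We start with class sampling, from which the MAR case follows.

\subsection{NMAR identifiability}
\label{sec:nmar}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
  For $i\neq j$, set $X_{ij}=V_jY_{ij}$. This is a function of the
  data, because $Y_{ij}$ is observed when $V_j=1$. Let
  $\mathcal{F}_{-j}$ denote all the labels, selections and edges that
  do not involve node $j$. Given $\mathcal{F}_{-j}$, node $j$ falls in
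  block $k$ with probability $\alpha_k$, and is then both selected and
  linked to $i$ with probability $\rho_k\pi_{Z_ik}$. Hence
  \begin{equation}\label{eq:key}
    \E\,[X_{ij}\mid\mathcal{F}_{-j}]=t_{Z_i}.
  \end{equation}
  Thus, \emph{in the expectation of a product, a factor $X_{ij}-c$ may
    be replaced by $t_{Z_i}-c$ if no other factor involves node $j$.}

  Let $\phi'$ give the data the same distribution as $\phi$, and let
  $t'$ be its associated vector.

  \medskip\noindent\emph{Step 1: $t'$ is a permutation of $t$.} Fix
  $q$, and let $c_2,\dots,c_{2Q}$ list the $2Q-1$ numbers
  $t'_1,\dots,t'_Q$ and $t_k$, $k\neq q$. Apply \eqref{eq:key} to each
  factor of
  \begin{equation}\label{eq:first}
    \prod_{j=2}^{2Q}(X_{1j}-c_j).
  \end{equation}
  Under $\phi'$ the expectation is zero, since $t'_{Z_1}$ is always
  one of the $c_j$. Under $\phi$, only the event $Z_1=q$ can
  contribute. Therefore
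  \[
    \alpha_q\prod_{k\neq q}(t_q-t_k)\prod_{k=1}^Q(t_q-t'_k)=0,
  \]
  and $t_q$ is a coordinate of $t'$. This holds for each of the $Q$
  distinct numbers $t_q$, so we can relabel the blocks of $\phi'$ to
  have $t'=t$.

  \medskip\noindent\emph{Step 2: $\phi'=\phi$.} Fix $q$ and $\ell$,
  possibly equal. Name the $2Q-2$ nodes $3,\dots,2Q$ as $a_k$,
  $k\neq q$, and $b_k$, $k\neq\ell$, and set
  \begin{equation}\label{eq:second}
    F=\prod_{k\neq q}\frac{X_{1a_k}-t_k}{t_q-t_k}\;
      \prod_{k\neq \ell}\frac{X_{2b_k}-t_k}{t_\ell-t_k}.
  \end{equation}
  Replacing each $X_{1a_k}$ by $t_{Z_1}$ and each $X_{2b_k}$ by
  $t_{Z_2}$ turns $F$ into the indicator of $\{Z_1=q,\,Z_2=\ell\}$. So
  \eqref{eq:key} gives
  \begin{equation}\label{eq:read}
    \E[F]=\alpha_q\alpha_\ell,\qquad
    \E[V_2F]=\alpha_q\alpha_\ell\,\rho_\ell,\qquad
    \E[X_{12}F]=\alpha_q\alpha_\ell\,\rho_\ell\,\pi_{q\ell}.
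  \end{equation}
  As $t'=t$, the same statistic $F$ satisfies \eqref{eq:read} under
  $\phi'$, with primes on the right-hand sides. The first equality
  with $q=\ell$ gives $\alpha'=\alpha$. By positivity of the
  $\alpha_q$ and $\rho_\ell$, the second then gives $\rho'=\rho$ and
  the third $\pi'=\pi$.
\end{proof}

Note the role of the variable $X_{ij}$. The more obvious choice
$R_{ij}Y_{ij}$ has conditional mean $o_{Z_i}$ when $V_i=1$ and
$t_{Z_i}$ when $V_i=0$, which brings in both vectors of the original
statement. Ignoring the edges reported by $i$ alone eliminates $o$.

\subsection{MAR identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:mar}]
  The probability $\Pbb(R_{12}=1)$ equals $\rho$ for random-dyad
  sampling and $1-(1-\rho)^2$ for star sampling, so it determines
  $\rho$. The event that all dyads are observed has positive
  probability and is independent of $Y$. Conditioning $\Ys$ on it
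  gives the distribution of $Y$. Observing $Y$ is class sampling with
  all rates equal to $1$, for which $t=\pi\alpha$, and
  Theorem~\ref{thm:class} applies.
\end{proof}

\section{Scope of the assumptions}
\label{sec:scope}

\subsection{Unrecorded selection}

The missing dyads reveal $V$ as soon as two nodes are unselected.
However, no dyad is missing when only one node is unselected, so $V$
is not quite a function of $\Ys$. This makes no difference to the
result, because $V_1$ can take the place of one node in the proof.

\begin{proposition}\label{prop:unrecorded}
  Under the assumptions of Theorem~\ref{thm:class}, $\phi$ is
  identifiable from $\Ys$ alone, up to label switching.
\end{proposition}

\begin{proof}
  Let $\phi'$ give $\Ys$ the same distribution as $\phi$. The $V_i$
  are i.i.d., so $p=\Pbb(V_n=0)=\Pbb(R_{12}=0)^{1/2}$ is common to
  $\phi$ and $\phi'$. If $p=0$, all nodes are selected almost surely
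  and Theorem~\ref{thm:class} applies. Assume $p>0$, and let $D$ be
  the restriction of $\Ys$ to the first $n-1$ nodes. Conditioning on
  $V_n$ gives, for any function $g$,
  \[
    \E\,g(R_{1n},\dots,R_{n-1,n},D)
    =p\,\E\,g(V_1,\dots,V_{n-1},D)+(1-p)\,\E\,g(1,\dots,1,D).
  \]
  Hence $(V_1,\dots,V_{n-1},D)$ has the same distribution under $\phi$
  and $\phi'$. By exchangeability, so does any function of the $V_i$
  and $X_{ij}$ that involves at most $2Q-1$ nodes. Let $G$ be the
  first of the two products in \eqref{eq:second}; it involves $Q$
  nodes.

  \medskip\noindent\emph{Case 1: $\rho$ is not constant.} For each
  $q$, choose $r$ with $\rho_r\neq\rho_q$. In \eqref{eq:first},
  replace the factor assigned to $t_r$ by $V_1-\rho_r$, which saves a
  node. The expectation is still zero under $\phi'$. Under $\phi$ it
  is
  \[
    \alpha_q(\rho_q-\rho_r)\prod_{k\neq q,r}(t_q-t_k)\prod_{k=1}^Q(t_q-t'_k),
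  \]
  so $t'=t$ after relabeling, as before. Next, $\E[G]=\alpha_q$ and
  $\E[V_1G]=\alpha_q\rho_q$ give $\alpha'=\alpha$ and $\rho'=\rho$.
  Finally, replace the factor of $F$ containing $a_r$ by
  $(V_1-\rho_r)/(\rho_q-\rho_r)$, which again saves a node. Since
  $V_1$ is independent of $X_{12}$ given the labels, the last equality
  of \eqref{eq:read} still holds under both parameter values. Thus
  $\pi'=\pi$.

  \medskip\noindent\emph{Case 2: all the $\rho_q$ equal $\rho_1$.} The
  coordinates of $t'$ are distinct. Otherwise we could drop a repeated
  constant from \eqref{eq:first}, and Step~1 on $2Q-1$ nodes would
  show that $t'$ is a permutation of $t$, a contradiction. We can
  therefore define $G'$ as $G$ with $t'$ in place of $t$. The
  expectation of $(V_1-\rho_1)G'$ is zero under $\phi$ and
  $\alpha'_q(\rho'_q-\rho_1)$ under $\phi'$. So $\rho'_q=\rho_1$
  whenever $\alpha'_q>0$, and both designs are star sampling. Since
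  $\pi\alpha=t/\rho_1$, Theorem~\ref{thm:mar} gives
  $(\alpha',\pi')=(\alpha,\pi)$ after relabeling. In particular all
  the $\alpha'_q$ are positive, so $\rho'=\rho$.
\end{proof}

\subsection{Number of nodes}

The next example rests on the standard device of matching moments.
\citet{dharmawan2026} use moment matching for a similar purpose in
degree-corrected models of rank two.

\begin{proposition}
  For every $Q$, Theorems~\ref{thm:mar} and~\ref{thm:class} fail with
  $n=2Q-1$.
\end{proposition}

\begin{proof}
  For $0\leq s,u\leq 2Q-1$, set
  \[
    x_s=\frac{s+1}{2Q+1},\qquad
    \alpha_s=2^{2-2Q}\binom{2Q-1}{s},\qquad \pi_{su}=x_sx_u.
  \]
  The even indices define one SBM with $Q$ blocks and the odd indices
  another. In each, $\pi\alpha$ has distinct coordinates, and the two
  matrices $\pi$ have no diagonal entry in common. The moments
  $m_d=\sum_s\alpha_sx_s^d$ of the two models agree for $d\leq 2Q-2$,
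  because a finite difference of order $2Q-1$ annihilates polynomials
  of lower degree.

  A given graph on the $n$ nodes, with degrees $d_1,\dots,d_n$, is
  contained in $Y$ with probability $\prod_i m_{d_i}$, and
  $d_i\leq 2Q-2$. By inclusion--exclusion, $Y$ has the same
  distribution in both models. So do the data under any common design
  independent of $Y$, including class sampling with a constant rate.
\end{proof}

\section{Conclusion}

Identifiability of the SBM under class, star and random-dyad sampling
follows from the identity \eqref{eq:key}, applied to the products
\eqref{eq:first} and \eqref{eq:second}. The argument works with the
optimal number $2Q$ of nodes, and under class sampling it needs no
assumption on $\pi\alpha$. It uses the fact that the selection of a
node does not depend on its edges, so it does not cover designs in
which nodes are selected according to their degrees.

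\end{document}
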